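\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}

\title{Low rank approximation on the disk:\\ the cost of regularity at the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low rank approximants in polar coordinates are sums of radial functions times angular functions, and they need not be differentiable at the origin. We determine how many more terms it takes to make them smooth. Let a polynomial of degree $n$ on the disk have $L^2$ norm at most $1$ and lie within a small distance $\varepsilon$ of a function of rank $K\le n$. The rank needed to approximate it to $O(\varepsilon)$ in $L^2$ by a polynomial of degree $N$ is, in the worst case and up to constant factors, $\min\{K\log(1/\varepsilon),n\}$ when $N=n$, and
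$K\min\{\log(1/\varepsilon),\,1+\log(n/K)/\log(N/n)\}$
when $N\ge 2n$ and $K\ge\log(1/\varepsilon)$. For general functions, $O(K\log(1/\varepsilon))$ analytic terms give an approximant that is stable in all Sobolev norms at once, and that many can be necessary for stability in $H^1$ alone. On a rectangle, $K$ terms suffice. We also construct a linear filter that turns a low rank Chebyshev--Fourier approximant into a polynomial with control of the maximum norm, using only FFTs outside the lowest $O(\log(1/\varepsilon))$ Fourier modes.
\end{abstract}

\section{Introduction}

A numerical representation of functions on the disk should be compact, should admit fast transforms, and should be smooth at the origin, where polar coordinates degenerate. Wilber, Townsend, and Wright~\cite{WTW} pursued these three goals in the Diskfun software with approximants of the form
\begin{equation}\label{eq:lowrank}
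f(\theta,\rho)\approx\sum_{j=1}^K c_j(\rho)\,a_j(\theta),
\end{equation}
where each $c_j$ is a Chebyshev series and each $a_j$ is a Fourier series. They noted that truncating the singular value decomposition (SVD) can produce a discontinuity at the origin, and they designed a form of Gaussian elimination (GE) that avoids it. Their approximants are continuous, but they need not be differentiable (see Section~\ref{sec:GE}). This leaves a basic question. If a smooth function on the disk is close to a function of low rank, is it close to an equally smooth function of low rank?

The question has to be posed quantitatively, because any approximant can be smoothed by altering it in a tiny disk, at the expense of a huge degree and huge derivatives. We consider two requirements: that the approximant be a polynomial in $x$ and $y$ of a given degree, and that its Sobolev norms be bounded by those of $f$. In both cases the answer is yes, with a logarithmic increase in rank that cannot be avoided. Suppose that $\|f\|\le1$ and that $f$ is within $\varepsilon$ of rank $K$, both in $L^2$, where $\varepsilon$ is small. Put $L=\log(1/\varepsilon)$, and ask for an $L^2$ error of $O(\varepsilon)$. We prove the following.
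\begin{enumerate}
\item[(1)] If $f$ is a polynomial of degree $n\ge K$ and the approximant must be a polynomial of degree $N$, then the worst-case rank is of order
\[
\min\{KL,\,n\}\quad(N=n),\qquad
K\min\Big\{L,\ 1+\frac{\log(n/K)}{\log(N/n)}\Big\}\quad(N\ge2n,\ K\ge L)
\]
(Theorem~\ref{thm:law}). In particular, no method can always restore regularity while increasing the rank, the degree, and the error by bounded factors.
\item[(2)] Every such $f$, polynomial or not, has an approximant $q$ with at most $3KL$ analytic terms such that $\|q\|_{H^s}\le C_s\|f\|_{H^s}$ for all integers $s\ge0$. Order $KL$ terms can be necessary for the single bound with $s=1$, however large its constant (Theorem~\ref{thm:stable}).
\end{enumerate}

The logarithm appears when the singular values drop sharply and then level off. When they decay steadily, the cost is much smaller. For a prescribed finite list of singular values and $N=n$ large enough, the worst-case error of rank less than $m$ in the operator norm is exactly $(\sigma_1\cdots\sigma_m)^{1/m}$ (Theorem~\ref{thm:exact}). For geometric decay, regularity thus costs a factor of $2$ in rank.

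Section~\ref{sec:existing} reviews earlier work and sets notation. Section~\ref{sec:regular} develops a substitute for the SVD that preserves regularity. Sections~\ref{sec:degree} and~\ref{sec:stable} prove (1) and (2). Section~\ref{sec:filter} gives a fast filter that acts directly on the factors in~\eqref{eq:lowrank} and is also accurate in the maximum norm.

\section{Existing techniques for regularity and compression}\label{sec:existing}

All functions are real-valued. As in~\cite{WTW}, we identify a function on the unit disk with its doubled version
\[
f(\theta,\rho):=f(\rho\cos\theta,\rho\sin\theta)=\sum_{k\in\mathbb Z}\phi_k(\rho)e^{ik\theta},\qquad(\theta,\rho)\in[-\pi,\pi]\times[-1,1].
\]
Each $\phi_k$ has the parity of $k$, which is the block-mirror centrosymmetric (BMC) structure of~\cite{TWW,WTW}. The \emph{rank} of $f$ is the least number of products $c(\rho)a(\theta)$ that sum to it on the doubled domain.

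\subsection{Bases that satisfy the pole conditions}

Let $\PP_n$ denote the polynomials in $x$ and $y$ of degree at most $n$. Then $f\in\PP_n$ if and only if $\phi_k\in\VV_{|k|}$ for all $k$, where
\begin{equation}\label{eq:pole}
\VV_k=\operatorname{span}\{\rho^j:\ k\le j\le n,\ j\equiv k \ (\mathrm{mod}\ 2)\}.
\end{equation}
The conditions $\phi_k=O(\rho^{|k|})$ hold for every smooth function and are called the pole conditions~\cite{LB}. Zernike polynomials and their relatives build them into the basis~\cite{BY,Vasil}, and fast transforms for these bases are now available~\cite{Slevinsky}. Splines with high-order regularity at the origin are constructed in~\cite{splines}. These representations do not exploit low rank.

\subsection{Structure-preserving Gaussian elimination}\label{sec:GE}

The GE procedure of~\cite{WTW} preserves the parity of $\phi_k$ and the conditions $\phi_k(0)=0$ for $k\ne0$. These give a bounded gradient, but not the continuous differentiability asserted in~\cite[Sec.~4.4]{WTW}. For example, one step applied to the cubic $\rho\cos\theta+\rho^3\cos3\theta$ returns
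\[
\tfrac12(\rho+\rho^3)(\cos\theta+\cos3\theta).
\]
Its derivative at the origin in the direction $\theta$ is $\frac12(\cos\theta+\cos3\theta)$, which is not linear in $(\cos\theta,\sin\theta)$.

\subsection{The singular value decomposition}

We associate with $f$ the operator
\[
(Xv)(\theta)=\int f(\theta,\rho)\,v(\rho)\,\tfrac12|\rho|\,d\rho
\]
from $L^2(\frac12|\rho|\,d\rho)$ to $L^2(d\theta)$. Its Hilbert--Schmidt norm $\|f\|$ is the $L^2$ norm on the disk, and its operator norm is written $\|f\|_{\op}$. In terms of its singular values $\sigma_1\ge\sigma_2\ge\cdots$, set
\[
\tau_K(f)=\Big(\sum_{j>K}\sigma_j^2\Big)^{1/2},\qquad \mu_m(f)=(\sigma_1\cdots\sigma_m)^{1/m}.
\]
Thus $\tau_K(f)$ is the distance from $f$ to the functions of rank at most $K$. Since $X$ maps even functions to even Fourier modes and odd functions to odd modes, the terms of the SVD can be taken to be BMC.

On a rectangle, the SVD inherits the regularity of $f$~\cite{Uschmajew}. The truncation $f_K$ is obtained by an orthogonal projection in $y$, so $\|\partial_x^sf_K\|\le\|\partial_x^sf\|$ for every $s$, and likewise with $x$ and $y$ exchanged. Ali and Nouy~\cite{AN} study the $H^1$ error of such truncations. The argument fails on the disk, where the derivative $\rho^{-1}\partial_\theta$ involves both variables.

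\subsection{Triangular matrices and online algorithms}\label{sec:credit}

The spaces~\eqref{eq:pole} are nested, so in a suitable basis the pole conditions say that $X$ is triangular. Such bases appear in~\cite{Chelyshkov} and, for spherical harmonic projections, in~\cite{SS}. Finite rank triangular operators are studied in~\cite{Erdos}, and their interpolation in Schatten classes in~\cite{Pisier}.

The closest algorithmic work is on online principal component analysis~\cite{BGKL,KL,BLVZ}. Our sweep in Section~\ref{sec:sweep} is a continuous version of the deflation rule of Karnin and Liberty~\cite{KL}, with the Fourier index in the role of time, and logarithmic upper bounds on the number of directions already occur in that literature. Geometric means obtained from determinants were used to analyze greedy algorithms in~\cite{DPW} and pivoted GE in~\cite{Gilles}. We know of no earlier bounds on the rank needed for regularity at the origin.

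\section{Low rank approximation with regular terms}\label{sec:regular}

\subsection{Chains of radial spaces}

We need only one feature of the pole conditions. In the following definition the domain may be the disk or, with $\rho\in\mathbb R$, the plane.

\begin{definition}
A \emph{chain} is a family of closed subspaces $\VV_k$, $k\ge0$, of $L^2(\frac12|\rho|\,d\rho)$ such that $\VV_{k+2}\subset\VV_k$ and the members of $\VV_k$ have the parity of $k$. A function $f\in L^2$ is \emph{admissible} if the real and imaginary parts of $\phi_k$ lie in $\VV_{|k|}$ for all $k$.
\end{definition}

For the chain~\eqref{eq:pole}, the admissible functions are the members of $\PP_n$. A polynomial of low rank automatically has a representation with polynomial terms. This is a case of Ringrose's decomposition theorem~\cite{Erdos}.

\begin{lemma}
A polynomial $q\in\PP_n$ of rank $r$ is a sum of $r$ members of $\PP_n$ of rank $1$.
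\end{lemma}

\begin{proof}
Let $U_k\subset\VV_k$ be spanned by the real and imaginary parts of $\phi_k,\phi_{k+2},\dots$. Then $\dim U_0+\dim U_1=r$. For each parity, build a basis by extending a basis of $U_{k+2}$ to one of $U_k$ as $k$ decreases. A vector added at stage $k$ lies in $\VV_k$, and in the expansion of $q$ it multiplies only modes of the same parity and of order at most $k$.
\end{proof}

\subsection{A structure-preserving sweep}\label{sec:sweep}

A radial function extracted from high Fourier modes may be reused in lower modes, but not conversely. We therefore sweep through the modes from the top down. For $t\ge0$, let $H_t$ be the high-pass filter that multiplies $e^{ik\theta}$ by
\[
\min\{1,\max\{0,|k|+1-t\}\}.
\]
The procedure is given in Figure~\ref{fig:sweep}.

\begin{figure}[ht]
\centering
\fbox{\parbox{.93\textwidth}{
\textbf{Algorithm: Structure-preserving sweep}\\[4pt]
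\textbf{Input:} An admissible function $f$ with operator $X$, and a threshold $\lambda>0$.\\
\textbf{Output:} A low rank approximant $q$.\\[4pt]
Set $X_1=X$ and $q=0$.\\
\textbf{for} $j=1,2,\dots$\\
\hspace*{1.5em}If $\|X_j\|_{\op}\le\lambda$, stop.\\
\hspace*{1.5em}Find the largest $t_j$ with $\|H_{t_j}^{1/2}X_j\|_{\op}=\lambda$.\\
\hspace*{1.5em}Choose an even or odd unit vector $v_j$ with $X_j^*H_{t_j}X_jv_j=\lambda^2v_j$.\\
\hspace*{1.5em}Set $x_j=Xv_j$, \ $u_j=H_{t_j}x_j$, \ $y_j=x_j-u_j$.\\
\hspace*{1.5em}Add $v_j(\rho)y_j(\theta)$ to $q$, and set $X_{j+1}=X_j(I-v_jv_j^*)$.\\
\textbf{end}}}
\caption{The sweep takes each radial factor from the high modes and uses it in the low modes.}
\label{fig:sweep}
\end{figure}

Each step is well defined. The function $t\mapsto\|H_t^{1/2}X_j\|_{\op}$ is continuous and nonincreasing, exceeds $\lambda$ at $t=0$, and tends to $0$ because $X_j$ is compact. By induction $X_j^*H_tX_j$ preserves parity, so $v_j$ can be chosen as stated. Since $v_j$ lies in the range of $X_j^*$, the $v_j$ are orthonormal, and $X_jv_i=x_i$ for $i\ge j$. Hence
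\begin{equation}\label{eq:orth}
X_j^*u_j=\lambda^2v_j,\qquad \langle u_j,x_i\rangle=\lambda^2\delta_{ij}\ \ (i\ge j),\qquad X_i^*u_j=0\ \ (i>j).
\end{equation}
Multiplying by a projection cannot increase a norm, so $t_1\ge t_2\ge\cdots$.

\begin{lemma}\label{lem:admissible}
Every term $v_j(\rho)y_j(\theta)$ is admissible.
\end{lemma}

\begin{proof}
Let $d=\lfloor t_j\rfloor$. The functions $u_1,\dots,u_j$ contain only modes with $|k|\ge d$. By the first identity in~\eqref{eq:orth} and induction, $v_j$ is a linear combination of $X^*u_1,\dots,X^*u_j$. It therefore lies in $\VV_d\oplus\VV_{d+1}$, and in one of the two summands since it is even or odd. The function $y_j$ contains only modes with $|k|\le d$ that have the parity of $v_j$. For each of these, $v_j\in\VV_{|k|}$.
\end{proof}

\subsection{Convergence}

The sweep discards the high-pass parts $u_j$. The next lemma shows that these errors do not accumulate, and that each step uses up a fixed amount of volume.

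\begin{lemma}\label{lem:volume}
Suppose that $r\ge0$ steps have been completed. Then
\begin{equation}\label{eq:bessel}
\Big\|\sum_{j=1}^rc_ju_j\Big\|^2\le\lambda^2\sum_{j=1}^rc_j^2\qquad(c\in\mathbb R^r),
\end{equation}
and, for every $k\ge1$,
\begin{equation}\label{eq:volume}
\lambda^r\prod_{i=1}^k\sigma_i(X_{r+1})\le\prod_{i=1}^{r+k}\sigma_i(X).
\end{equation}
\end{lemma}

\begin{proof}
Put $D_1=H_{t_1}$ and $D_i=H_{t_i}-H_{t_{i-1}}$ for $i\ge2$. These operators are positive semidefinite, and their sum is at most $I$. With $w_i=\sum_{j\ge i}c_jx_j$, we have $\sum_jc_ju_j=\sum_iD_iw_i$. For a unit vector $z$, the Cauchy--Schwarz inequality and~\eqref{eq:orth} give
\[
\Big|\sum_i\langle D_iw_i,z\rangle\Big|^2\le\sum_i\langle D_iw_i,w_i\rangle
=\sum_{j,l}c_jc_l\langle H_{t_{\min(j,l)}}x_j,x_l\rangle=\lambda^2\sum_jc_j^2 .
\]
This proves~\eqref{eq:bessel}.

For~\eqref{eq:volume}, we may assume that $\sigma_k(X_{r+1})>0$. Let $u_i'$ and $v_i'$, $i\le k$, be leading left and right singular vectors of $X_{r+1}$, and form
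\[
U=[\,u_1/\lambda,\dots,u_r/\lambda,u_1',\dots,u_k'\,],\qquad V=[\,v_1,\dots,v_r,v_1',\dots,v_k'\,].
\]
The columns of $V$ are orthonormal. By~\eqref{eq:orth}, each $u_i'$ is orthogonal to each $u_j$, so $\|U\|_{\op}\le1$ by~\eqref{eq:bessel}. Again by~\eqref{eq:orth}, $U^*XV$ is lower triangular, and its determinant is the left side of~\eqref{eq:volume}. Its singular values are at most those of $X$.
\end{proof}

\begin{theorem}\label{thm:sweep}
Let $f$ be admissible, let $m\ge1$, and let $\lambda>0$ satisfy $\lambda\ge\mu_m(f)$. Then the sweep returns a sum $q$ of fewer than $m$ admissible terms of rank at most $1$, and
\[
\|f-q\|_{\op}\le\lambda,\qquad\|f-q\|^2\le m\lambda^2+\tau_m(f)^2 .
\]
\end{theorem}

\begin{proof}
If $m-1$ steps are completed, then~\eqref{eq:volume} gives $\lambda^{m-1}\|X_m\|_{\op}\le\mu_m^m\le\lambda^m$, and the sweep stops. So it takes $r<m$ steps, and its terms are admissible by Lemma~\ref{lem:admissible}. The operator of $f-q$ is
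\[
E=\sum_{j=1}^ru_jv_j^*+X_{r+1}.
\]
The two summands have orthogonal ranges, and so do their adjoints. Both have norm at most $\lambda$, by~\eqref{eq:bessel} and the stopping rule. The singular values of $E$ are therefore bounded termwise by the sequence consisting of $r$ copies of $\lambda$ followed by the singular values of $X_{r+1}$. In particular $\|E\|_{\op}\le\lambda$, and~\eqref{eq:volume} gives
\[
\prod_{i\le k}\sigma_i(E)\le\lambda^k\quad(k\le m),\qquad
\prod_{i\le k}\sigma_i(E)\le\lambda^m\sigma_{m+1}\cdots\sigma_k\quad(k>m).
\]
For nonincreasing nonnegative sequences, domination of all partial products implies domination of the sums of squares~\cite{Weyl}. This proves the second bound.
\end{proof}

To express this in terms of numerical rank, we use an elementary inequality.

\begin{lemma}\label{lem:amgm}
If $\|f\|\le a$ and $\tau_K(f)\le b$, where $0<b\le a$ and $0\le K\le m$, then
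\[
m\mu_m(f)^2+\tau_m(f)^2\le2\,b^2(a/b)^{2K/m}.
\]
\end{lemma}

\begin{proof}
Let $w=(a/b)^2\ge1$. Give $\sigma_j^2$ the weight $w^{K/m-1}$ for $j\le K$ and the weight $w^{K/m}$ for $j>K$. The first $m$ weights have product $1$, and the later ones are at least $1$. By the arithmetic--geometric mean inequality, the left side is at most $w^{K/m-1}a^2+w^{K/m}b^2$.
\end{proof}

From now on, $L=\log(1/\varepsilon)$.

\begin{corollary}\label{cor:KL}
Let $f$ be admissible with $\|f\|\le a$ and $\tau_K(f)\le a\varepsilon$, where $a>0$, $K\ge1$, and $0<\varepsilon\le\frac12$. Then a sum $q$ of at most $3KL$ admissible terms of rank $1$ satisfies $\|f-q\|\le2a\varepsilon$.
\end{corollary}

\begin{proof}
For $m=\lceil3KL\rceil$, Lemma~\ref{lem:amgm} gives $m\mu_m^2+\tau_m^2\le2e^{2/3}a^2\varepsilon^2<4a^2\varepsilon^2$. Apply Theorem~\ref{thm:sweep} with $\lambda$ defined by $m\lambda^2+\tau_m^2=4a^2\varepsilon^2$.
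\end{proof}

For analytic functions, all derivatives converge geometrically, including at the origin.

\begin{corollary}
Let $f$ be real analytic near the closed disk, with $\sigma_j(f)=O(\kappa^{-j})$ for some $\kappa>1$. There are polynomials $q_m$ of degree $O(m)$ and rank less than $m$ such that $\|f-q_m\|_{C^s}=O(m^{2s+3}\kappa^{-m/2})$ for every integer $s\ge0$.
\end{corollary}

\begin{proof}
By analyticity, there are polynomials $p_m$ of degree $n=O(m)$ with $\|f-p_m\|_{C^s}=O(\kappa^{-m})$ for every $s$. Then $\sigma_j(p_m)=O(\kappa^{-j})$ for $j\le m$, and $\tau_m(p_m)=O(\kappa^{-m})$. Theorem~\ref{thm:sweep} gives $q_m\in\PP_n$ with $\|p_m-q_m\|=O(m^{1/2}\kappa^{-m/2})$. Finally, $\|e\|_{C^s}\le C_sn^{2s+2}\|e\|$ on $\PP_n$ by the Markov and Nikolskii inequalities.
\end{proof}

\subsection{Optimality}\label{sec:optimal}

For even $\ell\le n$, let $\psi_\ell$ be a unit vector of the space $\VV_\ell$ in~\eqref{eq:pole} that is orthogonal to $\VV_{\ell+2}$. Let $e_\ell$ be $\cos\ell\theta$ normalized in $L^2(d\theta)$. Both families are orthonormal. Given even integers $0\le\ell_1<\dots<\ell_d\le n$ and a lower triangular $d\times d$ matrix $T$, the function
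\begin{equation}\label{eq:pT}
p_T(\theta,\rho)=\sum_{i\ge j}T_{ij}\,\psi_{\ell_i}(\rho)\,e_{\ell_j}(\theta)
\end{equation}
belongs to $\PP_n$ and has the singular values of $T$.

For any $q\in\PP_n$, the matrix $Q_{ij}=\langle q,\psi_{\ell_i}e_{\ell_j}\rangle$ is also lower triangular, since $\psi_{\ell_i}\perp\VV_{\ell_j}$ for $i<j$. Its rank is at most that of $q$, and $T-Q$ is a compression of $p_T-q$. A triangular matrix of rank $r$ has at most $r$ nonzero diagonal entries. So if $q$ has rank $r$, all but $r$ of the diagonal entries of $T$ survive in the error.

\begin{theorem}\label{thm:exact}
Let $\sigma_1\ge\dots\ge\sigma_d>0$, $1\le m\le d$, and $n\ge2d-2$. Then
\[
\max_p\ \min\{\|p-q\|_{\op}:\ q\in\PP_n,\ \operatorname{rank}q<m\}=(\sigma_1\cdots\sigma_m)^{1/m},
\]
where the maximum is over all $p\in\PP_n$ whose nonzero singular values are $\sigma_1,\dots,\sigma_d$. For one maximizer, moreover, $\|p-q\|^2\ge(m-r)\mu_m^2+\tau_m^2$ for all $q\in\PP_n$ of rank $r<m$.
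\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:sweep}. There is a real $m\times m$ lower triangular matrix with singular values $\sigma_1,\dots,\sigma_m$ and all diagonal entries equal to $\mu_m$~\cite{Horn,JHL}. Let $T$ be its direct sum with $\operatorname{diag}(\sigma_{m+1},\dots,\sigma_d)$, and take $p=p_T$ with $\ell_i=2i-2$. Both lower bounds follow from the preceding paragraph, since $\mu_m\ge\sigma_j$ for $j>m$.
\end{proof}

Without regularity the error would be $\sigma_m$. If $\sigma_j=\kappa^{-j}$, then $\mu_m=\kappa^{-(m+1)/2}$, so asymptotically the worst-case rank doubles. If $\sigma_j=j^{-s}$, then $\mu_m\sim(e/m)^s$, and it is multiplied by $e$. The same proof applies to polynomials on the sphere, where $\VV_k$ consists of $\sin^k\varphi$ times the polynomials of degree at most $n-k$ in $\cos\varphi$, and $\varphi$ is the doubled colatitude.

The following matrix drives the remaining lower bounds. Fix $A\ge2$ and put $B=300A$. Let $K,M\ge1$ be integers with $B^M\le1/\varepsilon$. Index rows and columns lexicographically by pairs $(i,a)$ with $0\le i<M$ and $0\le a<K$, and set
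\begin{equation}\label{eq:model}
T_{(i,a),(j,a)}=\gamma B^{i-j}\quad(i\ge j),\qquad\gamma=\frac{\varepsilon B}{2\sqrt{KM}},
\end{equation}
with all other entries zero.

\begin{lemma}\label{lem:model}
The matrix~\eqref{eq:model} satisfies $\|T\|_F\le1$ and $\tau_K(T)\le\varepsilon$. Every lower triangular $Q$ of rank at most $KM/2$ satisfies $\|T-Q\|_F>A\varepsilon$.
\end{lemma}

\begin{proof}
We have $\|T\|_F^2\le\frac43\gamma^2KMB^{2M-2}=\frac13\varepsilon^2B^{2M}\le1$. Dropping the restriction $i\ge j$ gives a matrix of rank $K$ at squared distance at most $\gamma^2KM/(B^2-1)\le\varepsilon^2$. At least half the diagonal entries of $Q$ vanish, so $\|T-Q\|_F\ge\gamma\sqrt{KM/2}>A\varepsilon$.
\end{proof}

\section{Trading rank for degree}\label{sec:degree}

If the approximant may have a higher degree than $f$, it is no longer triangular in the basis $\psi_\ell$, and a smaller rank becomes possible. We now find the rate of exchange.

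\subsection{Polynomials near the origin}

Both the upper and the lower bound rest on a classical inequality of Bernstein type.

\begin{lemma}\label{lem:bernstein}
Every $q\in\PP_N$ satisfies
\begin{equation}\label{eq:bernstein}
\|\rho^{-1}\partial_\theta q\|\le(N+1)\|q\|.
\end{equation}
If $1\le k\le n$ and $\phi$ lies in the space $\VV_k$ of~\eqref{eq:pole}, then the restriction of $\phi$ to $|\rho|\le k/(15n)$ has norm at most $e^{-k}$ times that of $\phi$. This holds in $L^2(\frac12|\rho|\,d\rho)$ and in the maximum norm.
\end{lemma}

\begin{proof}
Write $\mathbf x=(x,y)^T$. The operator
\[
-\nabla\cdot(I-\mathbf x\mathbf x^T)\nabla=-\Delta+(\mathbf x\cdot\nabla)^2+2\,\mathbf x\cdot\nabla
\]
is symmetric on $\PP_N$, and its eigenvalues are $j(j+2)$ for $0\le j\le N$. Its quadratic form is the integral over the disk of $(1-\rho^2)(\partial_\rho q)^2+\rho^{-2}(\partial_\theta q)^2$. This proves~\eqref{eq:bernstein}.

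Applied to $\phi(\rho)\cos k\theta$, it gives $k\|\phi/\rho\|\le2n\|\phi\|$. Since $\phi/\rho\in\VV_{k-1}$, iteration gives $\|\phi/\rho^k\|\le(2n)^k\|\phi\|/k!$. The same bound holds in the maximum norm. Indeed, $\phi(\sin t)$ is a trigonometric polynomial of degree at most $n$ with a zero of order at least $k$ at $t=0$. Taylor's theorem and Bernstein's inequality bound it by $(n|t|)^k\|\phi\|_\infty/k!$, and $|t|\le2|\sin t|$ for $|t|\le\pi/2$. To finish, note that $(2n|\rho|)^k/k!\le(2e/15)^k\le e^{-k}$ on the stated interval.
\end{proof}

High modes are thus negligible near the origin, and we can afford to multiply them by a cutoff.

\begin{lemma}\label{lem:cutoff}
For integers $h,\nu\ge1$ there is an even polynomial $\chi_{h,\nu}$ of degree at most $4h(\nu-1)$, divisible by $\rho^{2h}$, such that on $[-1,1]$
\[
0\le\chi_{h,\nu}\le\min\{1,\nu^2\rho^2\},\qquad 1-\chi_{h,\nu}\le e^{-2h}\ \text{ where }\ \nu|\rho|\ge6.
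\]
\end{lemma}

\begin{proof}
With $\rho=\sin t$, the normalized Fej\'er kernel
\[
F=\Big(\frac{\sin\nu t}{\nu\sin t}\Big)^2=\nu^{-2}\sum_{|j|<\nu}(\nu-|j|)\cos2jt
\]
is an even polynomial in $\rho$ of degree $2\nu-2$, and $0\le F\le\min\{1,(\nu\rho)^{-2}\}$. From $1-\cos2jt\le2j^2\rho^2$ we get $1-F\le\nu^2\rho^2/3$. Define
\[
\chi_{h,\nu}=\sum_{j=h}^{2h}\binom{2h}{j}(1-F)^jF^{2h-j}.
\]
The degree and divisibility are clear. This is the probability of at least $h$ successes in $2h$ trials with success probability $1-F$, so Markov's inequality bounds it by $2(1-F)$. The complementary probability is at most $4^hF^h$, which is at most $9^{-h}$ when $\nu|\rho|\ge6$.
\end{proof}

For the lower bound we need to know that $\psi_\ell$ lives, on a logarithmic average, at radius $O(\ell/n)$.

\begin{lemma}\label{lem:log}
For even $\ell$ with $2\le\ell\le n$,
\[
\int_0^1\psi_\ell(\rho)^2\,(\log\rho)\,\rho\,d\rho\le\log\frac{4\ell}{n+1}.
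\]
\end{lemma}

\begin{proof}
Let $j$ range over the even integers in $(\ell,n]$. For $\beta$ near $0$, the M\"untz distance formula~\cite[Sec.~4.2]{BE} says that the squared distance in $L^2([0,1],\rho\,d\rho)$ from $\rho^{\ell+\beta}$ to the span of the $\rho^{j+\beta}$ is
\[
\delta(\beta)=\frac1{2\ell+2\beta+2}\prod_j\Big(\frac{j-\ell}{j+\ell+2\beta+2}\Big)^2 .
\]
Let $\phi$ be the residual at $\beta=0$, which is a multiple of $\psi_\ell$. Then $\|\rho^\beta\phi\|^2\ge\delta(\beta)$, with equality at $\beta=0$, so the logarithmic derivatives of the two sides agree there. With $I=\lfloor(n-\ell)/2\rfloor$, the integral therefore equals
\[
-\frac1{2\ell+2}-\sum_{i=1}^{I}\frac1{\ell+1+i}\le-\log\frac{\ell+2+I}{\ell+2}\le-\log\frac{n+1}{4\ell}.\qedhere
\]
\end{proof}

\subsection{The worst-case rank}

Fix $A\ge2$. Let $R=R(K,\varepsilon,n,N)$ be the least integer with the following property: for every $p\in\PP_n$ with $\|p\|\le1$ and $\tau_K(p)\le\varepsilon$, some $q\in\PP_N$ of rank at most $R$ satisfies $\|p-q\|\le A\varepsilon$.

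\begin{theorem}\label{thm:law}
Let $0<\varepsilon\le1/(2A)$, $L=\log(1/\varepsilon)$, and $1\le K\le n$. The following hold with implied constants that depend only on $A$.
\begin{enumerate}
\item[(a)] If $N=n$, then $R\asymp\min\{KL,\,n\}$.
\item[(b)] If $N\ge2n$ and $K\ge L$, then
\[
R\asymp K\min\Big\{L,\ 1+\frac{\log(n/K)}{\log(N/n)}\Big\}.
\]
The lower bound does not require $K\ge L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:KL} gives $R\le3KL$ for all $N\ge n$. We also always have
\begin{equation}\label{eq:trivial}
R\ge3K/8 .
\end{equation}
To see this, take $T=d^{-1/2}I_d$ with $d=\lceil K/2\rceil$ in~\eqref{eq:pT}. Then $\tau_K(p_T)=0$, and any approximant with error at most $A\varepsilon\le\frac12$ has rank at least $3d/4$.

\smallskip
\underline{Part (a)}: Every member of $\PP_n$ has rank at most $n+1$, which completes the upper bound. Let $x=\min\{L/\log B,\,n/(2K)\}$. If $x\ge1$, use the matrix~\eqref{eq:model} with $M=\lfloor x\rfloor$ in~\eqref{eq:pT}, with $\ell_i=2i-2$. Lemma~\ref{lem:model} gives $R>KM/2$. Together with~\eqref{eq:trivial}, this shows that $R\ge Kx/4$ for every $x$.

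\smallskip
\underline{Part (b), upper bound}: Let $\Lambda=N/n\ge2$. We split the Fourier modes into bands, compress each band separately, and supply the missing powers of $\rho$ with a cutoff. Define
\[
k_0=720K,\qquad h_b=\lfloor\Lambda k_b/720\rfloor,\qquad k_{b+1}=k_b+2h_b,\qquad\nu_b=\lceil90n/k_b\rceil,
\]
and put $\chi_b=\chi_{h_b,\nu_b}$. Then $h_b\ge2K$ and $k_{b+1}\ge(1+\Lambda/720)k_b$. Also
\[
\deg\chi_b\le360\,nh_b/k_b\le N/2\le N-n .
\]
Write $p=p_{\rm low}+\sum_bp_b$, where $p_{\rm low}$ contains the modes $|k|<k_0$ and $p_b$ the modes $k_b\le|k|<k_{b+1}$. Let $g_b$ be a BMC truncation of the SVD of $p_b$ to rank at most $K$, and set
\[
q=p_{\rm low}+\sum_b\chi_bg_b .
\]
The radial factors of $g_b$ are combinations of the radial coefficients of $p_b$, so they have degree at most $n$ and are divisible by $\rho^{k_b}$. Its angular factors lie in band $b$. Hence $\chi_bg_b$ is divisible by $\rho^{k_{b+1}}$, and $q\in\PP_N$. Only bands with $k_b\le n$ contribute, and $\log(1+\Lambda/720)\ge c\log\Lambda$ for an absolute $c>0$. Therefore
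\[
\operatorname{rank}q\le2k_0+K\Big(1+\frac{\log(n/K)}{c\log\Lambda}\Big).
\]

Restricting a best rank $K$ approximant of $p$ to each band shows that $\sum_b\|p_b-g_b\|^2\le\varepsilon^2$. Next apply Lemma~\ref{lem:bernstein} where $|\rho|\le k_b/(15n)$ and Lemma~\ref{lem:cutoff} elsewhere. Since $K\ge L$,
\[
\|(1-\chi_b)p_b\|^2\le(e^{-2k_b}+e^{-4h_b})\|p_b\|^2\le\varepsilon^2\|p_b\|^2 .
\]
The bands are orthogonal and $0\le\chi_b\le1$, so $\|p-q\|\le2\varepsilon$.

\smallskip
\underline{Part (b), lower bound}: We use a weight that cannot increase rank and is bounded on $\PP_N$. Let $\alpha=1/\log_2\Lambda\in(0,1]$, and let $W$ multiply the $k$th Fourier mode by
\[
\Big(\frac{|k|}{(n+1)|\rho|}\Big)^{\alpha}.
\]
This is a radial factor times an angular multiplier, so it does not increase rank. H\"older's inequality and~\eqref{eq:bernstein} give
\begin{equation}\label{eq:W}
\|We\|\le\|e\|\quad(e\in\PP_n),\qquad\|We\|\le\Lambda^\alpha\|e\|=2\|e\|\quad(e\in\PP_N).
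\end{equation}
Consequently, for $p\in\PP_n$ and $q\in\PP_N$ of rank $r$,
\begin{equation}\label{eq:certificate}
\|p-q\|\ge\tfrac12\,\tau_r(Wp).
\end{equation}

Put $\Gamma=\lceil(2B)^{1/\alpha}\rceil$, so that $\log\Gamma\le C_A\log\Lambda$, and let
\[
x=\min\Big\{\frac L{\log B},\ \frac{\log(n/(4K))}{\log\Gamma}\Big\}.
\]
Suppose that $x\ge1$, and set $M=\lfloor x\rfloor$ and $m=KM$. Let $p=p_T$, with $T$ from~\eqref{eq:model} and with the modes
\[
\ell_{(i,a)}=2(K+a)\Gamma^i .
\]
These are even, increasing in lexicographic order, and at most $n$. By Lemma~\ref{lem:model}, $\|p\|\le1$ and $\tau_K(p)\le\varepsilon$. We show that $Z=Wp/\gamma$ is far from having rank $m/2$, by bounding its norm from above and its volume from below.

The part of $Z$ in the mode $\ell_{(j,a)}$ is $\sum_{i\ge j}B^{i-j}W(\psi_{\ell_{(i,a)}}e_{\ell_{(j,a)}})$. By the first bound in~\eqref{eq:W},
\[
\|W(\psi_{\ell_{(i,a)}}e_{\ell_{(j,a)}})\|=\Gamma^{-\alpha(i-j)}\|W(\psi_{\ell_{(i,a)}}e_{\ell_{(i,a)}})\|\le(2B)^{-(i-j)} .
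\]
Each of the $m$ modes thus has norm at most $2$, and $\|Z\|\le2\sqrt m$.

Let $\ell$ range over the $m$ chosen modes, and let $G$ be the Gram matrix of the functions $|\rho|^{-\alpha}\psi_\ell$. Since $\det(T/\gamma)=1$,
\[
\mu_m(Z)^m=(\det G)^{1/2}\prod_\ell\Big(\frac\ell{n+1}\Big)^\alpha .
\]
Choose an orthonormal basis $\xi_1,\dots,\xi_m$ of the span of these $\psi_\ell$ in which $G$ is diagonal. Then $\sum_i\xi_i^2=\sum_\ell\psi_\ell^2$, so Jensen's inequality and Lemma~\ref{lem:log} give
\[
\log\det G=\sum_i\log\int_0^1\rho^{-2\alpha}\xi_i^2\,\rho\,d\rho
\ge-2\alpha\sum_\ell\int_0^1\psi_\ell^2\,(\log\rho)\,\rho\,d\rho
\ge2\alpha\sum_\ell\log\frac{n+1}{4\ell}.
\]
Hence $\mu_m(Z)\ge4^{-\alpha}\ge\frac14$.

For $r\le m/2$, apply Lemma~\ref{lem:amgm} to $Z$ with $r$ in place of $K$, $a=2\sqrt m$, and $b=\tau_r(Z)>0$. It gives $m/16\le2ab$, that is, $\tau_r(Z)\ge\sqrt m/64$. By~\eqref{eq:certificate},
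\[
\|p-q\|\ge\frac{\gamma\sqrt m}{128}=\frac{\varepsilon B}{256}>A\varepsilon
\]
for every $q\in\PP_N$ of rank at most $m/2$. So $R>KM/2$. With~\eqref{eq:trivial}, we obtain $R\ge\frac K4\max\{1,x\}$ for every $x$. This is the stated bound, because $\log\Gamma\le C_A\log\Lambda$ and $\log4\le2\log\Lambda$.
\end{proof}

For example, let $K\ge L$ and $0<\delta\le1$. If $N\ge n^{1+\delta}\ge2n$, then rank $O(K/\delta)$ suffices. If $N/n$ stays bounded while $L$ and $n/K$ grow, then $R/K$ is unbounded.

\section{Stability for differentiation}\label{sec:stable}

One might suspect that the logarithm comes from insisting on polynomials. We now drop that requirement and ask only for the property that the SVD has on a rectangle: compression should not enlarge derivatives. The cost turns out to be the same.

\begin{theorem}\label{thm:stable}
Let $K\ge1$, $0<\varepsilon\le\frac12$, and $L=\log(1/\varepsilon)$.
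\begin{enumerate}
\item[(a)] Let $f$ be a function on the disk with $\|f\|\le1$ and $\tau_K(f)\le\varepsilon$. There is a sum $q$ of at most $3KL$ terms of rank $1$, each real analytic in $(x,y)$, such that
\[
\|f-q\|\le C\varepsilon,\qquad\|q\|_{H^s}\le C_s\|f\|_{H^s}\quad\text{for all integers }s\ge0\text{ with }f\in H^s .
\]
Here $C$ is absolute and $C_s$ depends only on $s$.
\item[(b)] Let $A\ge2$, $\varepsilon\le1/(2A)$, and $S>0$. There is a $C^\infty$ function $f$ with $\|f\|\le1$ and $\tau_K(f)\le\varepsilon$ such that every $q$ satisfying
\[
\|f-q\|\le A\varepsilon,\qquad\|q\|_{H^1}\le S\|f\|_{H^1}
\]
has rank at least $KL/(4\log(300A))$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Part (a)}: We first show that bandlimited functions on the plane come from a chain. For $\omega>0$, let $\VV_k$ consist of those $\phi$ with the parity of $k$ for which $\phi(\rho)e^{ik\theta}$ is in $L^2(\mathbb R^2)$ and has Fourier transform supported in the disk of radius $\omega$. Equivalently,
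\[
\phi(\rho)=\int_0^\omega w(\xi)J_k(\xi\rho)\,\xi\,d\xi,\qquad w\in L^2(\xi\,d\xi).
\]
The Bessel functions satisfy
\[
J_{k+2}(z)=\frac{2(k+1)}zJ_{k+1}(z)-J_k(z)=2(k+1)\int_0^1J_k(tz)\,t^{k+1}\,dt-J_k(z).
\]
So if $\phi\in\VV_{k+2}$, then $\phi(\rho)e^{ik\theta}$ is an absolutely convergent superposition of the functions $J_k(\xi\rho)e^{ik\theta}$ with $\xi\le\omega$. It is also in $L^2$, and hence $\phi\in\VV_k$.

Let $\mathcal E$ be Seeley's reflection operator~\cite{Seeley}, applied in the radial variable across the unit circle with a cutoff that confines it to $\frac12<|\rho|<\frac32$. It extends functions from the disk to the plane, is bounded on $H^s$ for every integer $s\ge0$, and does not increase rank, since it acts on $\rho$ alone. Let $F=\mathcal Ef$ and $a=1+\|\mathcal E\|_{L^2\to L^2}$. Then $\|F\|\le a-1$ and $\tau_K(F)\le(a-1)\varepsilon$.

If $\|F\|\le\varepsilon$, take $q=0$. Otherwise choose $\omega$ so that the projection $p$ of $F$ onto frequencies of modulus at most $\omega$ satisfies $\|F-p\|=\varepsilon$. Then $p$ is admissible, $\|p\|\le a$, and $\tau_K(p)\le a\varepsilon$. Corollary~\ref{cor:KL} gives a sum $q$ of at most $3KL$ bandlimited terms of rank $1$ with $\|p-q\|\le2a\varepsilon$. These terms are analytic, and $\|f-q\|\le(1+2a)\varepsilon$ on the disk.

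The function $p-q$ contains only frequencies below $\omega$, and $F-p$ only frequencies above $\omega$. Using the Fourier form of the norm of $H^s(\mathbb R^2)$, we find that
\[
\|p-q\|_{H^s}\le(1+\omega^2)^{s/2}\,2a\varepsilon\le2a\|F-p\|_{H^s}.
\]
Thus $\|q\|_{H^s}\le(1+2a)\|F\|_{H^s}\le C_s\|f\|_{H^s}$, and $q$ does not depend on $s$.

\smallskip
\underline{Part (b)}: Recall that $B=300A$. If $L<\log B$, take a smooth $f$ of norm $1$ with $K$ equal nonzero singular values. As in~\eqref{eq:trivial}, the rank of $q$ is at least $3K/4$.

Otherwise let $T$ be the matrix~\eqref{eq:model} with $M=\lfloor L/\log B\rfloor$, and renumber its rows and columns as $1,\dots,d$, where $d=KM$. Fix $\beta\in C_c^\infty(\frac12,1)$ with $\int\beta^2\rho\,d\rho=1$. For an integer $\Gamma\ge2$, set
\[
\rho_i=\Gamma^{i-d},\qquad\beta_i(\rho)=\rho_i^{-1}\beta(|\rho|/\rho_i),\qquad k_j=2\Gamma^j,\qquad
f_\Gamma=\sum_{i\ge j}T_{ij}\,\beta_i(\rho)\,e_{k_j}(\theta).
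\]
The $\beta_i$ are orthonormal, so $f_\Gamma$ is a smooth function with the singular values of $T$. Since $k_j/\rho_i\le2\Gamma^d$ for $i\ge j$, we have $\|f_\Gamma\|_{H^1}\le C'\Gamma^d$ with $C'$ independent of $\Gamma$.

Suppose that for every $\Gamma$ some $q_\Gamma$ of rank at most $d/2$ satisfies the two conditions for $f=f_\Gamma$. The matrices $Q_{ij}=\langle q_\Gamma,\beta_ie_{k_j}\rangle$ have rank at most $d/2$ and satisfy $\|T-Q\|_F\le A\varepsilon$. Integration by parts in $\theta$ gives
\[
|Q_{ij}|\le\frac{\rho_i}{k_j}\,\|\rho^{-1}\partial_\theta q_\Gamma\|\le C'S\,\Gamma^{i-j}.
\]
Any limit point of $Q$ as $\Gamma\to\infty$ is therefore lower triangular, which contradicts Lemma~\ref{lem:model}. So for some $\Gamma$ the rank must exceed $KM/2\ge KL/(4\log B)$.
\end{proof}

\section{A fast filter for approximants in low rank form}\label{sec:filter}

The constructions above start from $f$ itself. In practice one has only an approximant $g$ of the form~\eqref{eq:lowrank}, computed by GE and accurate in the maximum norm. We now regularize $g$ directly. The idea of suppressing high modes near a pole is familiar from reduced grids in meteorology~\cite{HS}. Here it is arranged so that the output is exactly a polynomial and has few terms.

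Fix integers $n,k_0\ge1$ and $\Gamma\ge2$. Put $k_b=k_0\Gamma^b$, and let $J\ge0$ be the least integer with $k_J\ge n$. Let $S_b$ be the de la Vall\'ee Poussin mean in $\theta$ whose multiplier is $1$ for $|k|\le k_b$, is $0$ for $|k|\ge2k_b$, and is linear in between. Its norm is at most $3$ in the maximum norm. For $1\le b\le J$, set
\[
\nu_b=\lceil90n/k_{b-1}\rceil\le91n/k_{b-1},\qquad\chi_b=\chi_{k_b,\nu_b}.
\]

For the lowest modes we use a smooth truncation $\mathcal U$ of the Zernike expansion. It multiplies the component of degree $j$ by $\eta(j/n)$, where $\eta$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The operator $\mathcal U$ maps into $\PP_{2n}$, fixes $\PP_n$, and acts on each Fourier mode separately. It is bounded uniformly in $n$ in $L^2$ and in the maximum norm~\cite{PX}. The filter is
\begin{equation}\label{eq:filter}
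\Phi g=\mathcal US_0g+\sum_{b=1}^J\chi_b(\rho)\,(S_b-S_{b-1})g .
\end{equation}

\begin{theorem}\label{thm:filter}
Let $g$ be a BMC Chebyshev--Fourier expansion of rank $K$ and of degree at most $n$ in each variable. Then $\Phi g$ is a polynomial in $x$ and $y$ of degree at most $361\,\Gamma n$ and rank at most $4k_0+KJ$. If $\|\cdot\|_*$ is the $L^2$ norm or the maximum norm on the disk, then for every $f$ with $\|f\|_*<\infty$,
\[
\|f-\Phi g\|_*\le C\Big(\|f-g\|_*+\min_{p\in\PP_n}\|f-p\|_*+e^{-k_0}\|f\|_*\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The first term of~\eqref{eq:filter} lies in $\PP_{2n}$ and has fewer than $4k_0$ modes. The $b$th term of the sum has rank at most $K$, contains only modes with $k_{b-1}<|k|<2k_b$, and is divisible by $\rho^{2k_b}$. It is BMC because $\chi_b$ is even. Since $\deg\chi_b\le360\,\Gamma n$, the claims on degree and rank follow.

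Next we bound $\Phi$. The multipliers of the operators $S_b-S_{b-1}$ are nonnegative and sum to at most $1$, so the sum in~\eqref{eq:filter} is a contraction in $L^2$. For the maximum norm, fix $\rho\in[0,1]$. Let $b^*$ be the largest $b\in\{1,\dots,J\}$ with $\rho\ge k_{b-1}/(15n)$, or $0$ if there is none. By Lemma~\ref{lem:cutoff},
\[
\sum_{b\le b^*}(1-\chi_b(\rho))\le\sum_{b\ge1}e^{-2k_b}\le1,\qquad
\sum_{b>b^*}\chi_b(\rho)\le\Big(\frac{91}{15}\Big)^2\sum_{i\ge0}\Gamma^{-2i}\le50 .
\]
On the circle of radius $\rho$, the sum in~\eqref{eq:filter} therefore differs from $S_{b^*}-S_0$ by an operator of norm at most $6\cdot51$. So $\Phi$ is bounded by an absolute constant in both norms.

Finally, for $p\in\PP_n$ we have $S_Jp=p$ and $\mathcal US_0p=S_0p$, so
\[
p-\Phi p=\sum_{b=1}^J(1-\chi_b)(S_b-S_{b-1})p .
\]
Consider one mode $k$, which occurs only if $|k|>k_0$. Its coefficient $\phi_k$ is multiplied by a function with values in $[0,1]$. By Lemma~\ref{lem:cutoff}, this function is at most $e^{-|k|}$ where $|\rho|\ge|k|/(15n)$, and Lemma~\ref{lem:bernstein} applies to $\phi_k$ on the remaining interval. The mode thus contributes at most $2e^{-|k|}\|p\|_*$, and $\|p-\Phi p\|_*\le3e^{-k_0}\|p\|_*$. The error bound follows from
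$f-\Phi g=(f-p)+(p-\Phi p)+\Phi(p-g)$.
\end{proof}

For relative accuracy $\varepsilon$, take $k_0=\lceil L\rceil$. The sum in~\eqref{eq:filter} requires $KJ$ products of Chebyshev series and $KJ$ rescalings of Fourier series, at a cost of $O(KJ\,\Gamma n\log(\Gamma n))$ operations with the FFT. Jacobi transforms are needed only for the $O(L)$ modes of order less than $2k_0$.

If instead $K\ge L$ and $k_0=K\le n$, then the rank is $O(K+K\log(n/K)/\log\Gamma)$. By Theorem~\ref{thm:law}(b), this is the best possible order for the degree that is used and for $L^2$ error $O(\varepsilon)$, among all linear or nonlinear methods, whenever $\log(n/K)\le L\log\Gamma$.

\section{Conclusions}

Low rank compression on the disk is compatible with full regularity at the origin, but unlike on a rectangle, regularity costs rank. In the worst case the cost is a factor of order $\log(1/\varepsilon)$, whether one preserves the Sobolev norms or the degree (until the rank reaches the degree). Raising the degree reduces this factor at the rate given by Theorem~\ref{thm:law}, and in the range described above a fast linear filter attains that rate. For geometrically decaying singular values and unchanged degree, the factor in the operator norm is asymptotically $2$.

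Our lower bounds are for the $L^2$ and operator norms, and we have not determined the worst-case rank in the maximum norm. Theorem~\ref{thm:law} also leaves open the range $n<N<2n$, and the case $K<\log(1/\varepsilon)$ with $N>n$. The constants have not been optimized, and the analysis assumes exact arithmetic.

\end{document}
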